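\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tv}[1]{\|#1\|_{TV}}

\title{Corners and the sharp convergence rate of\\ total variation in compressed sensing}
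\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the rate at which total variation minimization recovers a piecewise constant image from $m$ Fourier coefficients drawn from the standard inverse square density. The edges of the image may be curved and may meet at corners and junctions. We prove that the $L^2$ error is $O(m^{-3/4})$ up to $\log$ factors, whereas the guarantees based on gradient sparsity give $m^{-1/2}$. We then prove that the exponent $3/4$ is sharp. If the image has a corner and straight edges in $Q\ge10$ directions, and the frequencies range up to $m^{a}$ with $a\ge 1+3/Q$, then with high probability every minimizer has error at least $m^{-3/4-7/Q}$. This applies in particular to polygons. The dominant error is not located at the corners: the minimizer rounds each corner and conceals this from the samples by rippling the edges far away from it.
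\end{abstract}

\section{Introduction}
This paper concerns the accuracy of the oldest method of compressive imaging, in which one selects the image of least total variation that matches a random set of Fourier coefficients \cite{CRT}. Our starting point is the following result of Poon, stated here for noiseless data. In it, $\rD$ is the periodic finite difference gradient and $\rP_\Delta^\perp$ deletes the entries indexed by $\Delta$.

\begin{theorem}[\cite{Poon}]\label{thm:poon}
Let $N$ be a power of two, let $x\in\C^{N\times N}$, let $\epsilon\in(0,1)$ and let $\Delta$ be a set of $s$ pixels. For $m\ge Cs\log(N)(1+\log(\epsilon^{-1}))$, draw $m$ frequencies uniformly at random and $m$ further frequencies with probabilities proportional to $\max\{1,|k|^2\}^{-1}$. With probability exceeding $1-\epsilon$, every minimizer $x^\sharp$ of $\nm{\rD\,\cdot}_1$ among the arrays whose discrete Fourier transform agrees with that of $x$ at these frequencies satisfies
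$$
\nm{x-x^\sharp}_2\le \mathcal L\cdot\frac{\nm{\rP_\Delta^\perp\rD x}_1}{\sqrt s},
$$
where $\mathcal L$ is a constant times a product of $\log$ factors.
\end{theorem}

If $x$ is a fine discretization of a function $f$, this amounts to an $L^2$ error of order $m^{-1/2}$, up to $\log$ factors. A coarser grid does not help. An edge occupies about $N$ pixels, so exact recovery of $x$ is guaranteed only for $N\le m$, and the pixel array already differs from $f$ by about $N^{-1/2}$.

The rate $m^{-1/2}$ is the best possible on the whole space of functions of bounded variation. However, total variation is used because of its behaviour on piecewise constant images, and for these $m^{-1/2}$ is merely the rate of $m$-term wavelet approximation. Curvelets approximate images with piecewise $C^2$ edges at the rate $m^{-1}$, up to $\log$ factors \cite{CD}. This raises two questions.
\begin{enumerate}
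\item Does total variation minimization exploit the geometry of edges and converge faster than $m^{-1/2}$? A useful answer must allow corners and junctions, which appear as soon as one object occludes another.
\item If so, what is its true rate, and does it reach $m^{-1}$? This requires a lower bound on the error of the actual minimizer for a given image.
\end{enumerate}
We show that the rate is $m^{-3/4}$. Throughout, images are functions and the total variation is the isotropic one, so that no pixel grid interferes with the geometry. Boundary conditions are periodic.

\subsection*{Related results and overview}
Bounds of the form in Theorem \ref{thm:poon} are due to Needell and Ward \cite{NW} for measurements with a restricted isometry property, and to Krahmer and Ward \cite{KW}, Poon \cite{Poon} and Adcock, Dexter and Xu \cite{ADX} for Fourier samples. They use only the sparsity of the gradient. As far as we know, $m^{-1/2}$ is the best published rate for isotropic total variation on images with corners, and no lower bound like ours has appeared.

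Geometry has been exploited with other decoders. Kutyniok and Lim \cite{KL} approach the rate $m^{-1}$ for images with one closed $C^2$ edge, using shearlets and a directional sampling pattern. Ongie, Biswas and Jacob \cite{OBJ} use low rank matrix completion when the edges are the zero set of a trigonometric polynomial. Holler and Wirth \cite{HW} obtain exact recovery of certain images with horizontal and vertical edges by anisotropic total variation. For isotropic total variation, the results on edge recovery in \cite{CDPP,DDP} are based on dual certificates. A corner admits no certificate in $L^2$, and it is well known that total variation denoising rounds corners \cite{Meyer,CDPP}.

Section \ref{sec:main} states the results, Section \ref{sec:explain} explains the exponent informally, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}
Let $\T^2=\R^2/\Z^2$, $e_k(x)=e^{2\pi\ri k\cdot x}$ and $\hat g(k)=\int g\,\overline{e_k}$. Images are real valued. For $g\in BV(\T^2)$, the gradient $\rD g$ is a measure and $\tv g=|\rD g|(\T^2)$. Let $\Lambda_N=\{-N,\dots,N\}^2$. Given a finite list $\Omega$ of frequencies that contains $0$, we study
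\begin{equation}\label{eq:tv}
\min_{u\in BV(\T^2)}\tv u\quad\text{subject to}\quad \hat u(k)=\hat f(k),\quad k\in\Omega .
\end{equation}
Minimizers exist by compactness. Except in Section \ref{sec:other}, $\Omega=(0,k_1,\dots,k_m)$, where the $k_l$ are independent with distribution
\begin{equation}\label{eq:p}
p(k)=(1-\lambda)\frac{C_N}{\max\{1,|k|^2\}}+\frac{\lambda}{(2N+1)^2},\qquad k\in\Lambda_N .
\end{equation}
Here $C_N\asymp1/\log N$ is the normalizing constant and $\lambda\in[0,1/2]$ is arbitrary. The choice $\lambda=0$ is the inverse square density of \cite{KW,ADX}, and $\lambda=1/2$ is the i.i.d.\ form of the pattern in Theorem \ref{thm:poon}. We write $\nm{\rP_\Omega\hat g}_2^2=\sum_{k\in\Omega}|\hat g(k)|^2$, counting repetitions.

\begin{definition}\label{def:image}
An \emph{arc} is a curve embedded in $\T^2$ which, in some orthonormal frame, is the graph over a compact interval of a Lipschitz function whose derivative has bounded variation. We call $f$ a \emph{piecewise constant image} if there is a nonempty finite union of arcs $\Gamma$ such that
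\begin{itemize}
\item[(i)] two arcs meet only at common endpoints, and leave such a point in different directions;
\item[(ii)] $f$ is constant on each component of $\T^2\setminus\Gamma$ and has a nonzero jump across each arc.
\end{itemize}
The endpoints of the arcs are the \emph{vertices}. A vertex is a \emph{corner} unless exactly two arcs end there and they leave in opposite directions.
\end{definition}

Thus junctions count as corners. The definition covers polygonal partitions, partitions by $C^2$ curves which meet at nonzero angles, and indicator functions of arbitrary convex bodies in the open unit square.

\subsection{Error bounds for images with corners and junctions}

\begin{theorem}\label{thm:upper}
Let $A\ge1$, let $m\ge m_0(A)$ and let $m\le N\le m^A$. With probability at least $1-1/m$, the following holds for all piecewise constant images $f$ simultaneously. If $u\in BV(\T^2)$ satisfies
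\begin{equation}\label{eq:hyp}
\tv u\le\tv f+m^{-1},\qquad \nm{\rP_\Omega(\hat u-\hat f)}_2\le m^{-2},
\end{equation}
and in particular if $u$ is a minimizer of \eqref{eq:tv}, then
\begin{equation}\label{eq:upper}
\nm{u-f}_2\le C\,m^{-3/4}\log^{9}(m).
\end{equation}
Moreover, for every disc $B$ of radius $R\in[1/m,1]$,
\begin{equation}\label{eq:local}
\nm{u-f}_{L^2(B)}\le C\,R^{1/4}\,m^{-3/4}\log^{12}(m).
\end{equation}
The constant $C$ depends only on $f$ and $A$.
\end{theorem}

\begin{remark}
The slack in \eqref{eq:hyp} allows for small measurement noise and for inexact minimization. Neither the sampling pattern nor the decoder uses any information about $\Gamma$. We have not tried to optimize the $\log$ factors.
\end{remark}

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:lower}
Let $f$ be a piecewise constant image with at least one corner, and suppose that $\Gamma$ contains $Q\ge10$ pairwise nonparallel line segments. Let $m^{1+3/Q}\le N\le m^A$ and $m\ge m_0(f,Q,A)$. Then, with probability at least $1-m^{-1/Q}$, every minimizer $u$ of \eqref{eq:tv} satisfies
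$$
\nm{u-f}_2\ge m^{-3/4-7/Q}.
$$
\end{theorem}

The segments may be arbitrarily short and need not touch the corner, and the other edges may be curved. Letting $Q$ grow shows that $3/4$ cannot be replaced by a larger number in \eqref{eq:upper}, even for regular polygons. The exponent is also attained by a single image.

\begin{corollary}
Let $f$ be the indicator function of the convex hull of the points $\frac14(\cos\theta,\sin\theta)$ with $\theta\in\{0,1,\frac12,\frac13,\dots\}$. Fix $a>1$, let $N=\lceil m^a\rceil$ and let $u_m$ be any minimizer of \eqref{eq:tv}. Then, in probability,
$$
\frac{\log\nm{u_m-f}_2}{\log m}\longrightarrow-\frac34 .
$$
\end{corollary}
Indeed, Theorem \ref{thm:upper} applies to this image, and Theorem \ref{thm:lower} applies with every large $Q$.

\subsection{Uniform random sampling and low frequency sampling}\label{sec:other}
Two other patterns were compared numerically with variable density sampling in \cite{Poon}. The next result, which is much simpler, shows that both are worse by a power of $m$.

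\begin{theorem}\label{thm:other}
Let $f$ be a piecewise constant image. There are $c,C>0$, depending only on $f$, such that the following hold.
\begin{itemize}
\item[(i)] Let $k_1,\dots,k_m$ be uniformly distributed in $\Lambda_N$ and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, every minimizer of \eqref{eq:tv} satisfies $\nm{u-\hat f(0)}_2\le C\sqrt{m/(\epsilon N)}$.
\item[(ii)] If $f$ has a corner and $\Omega\subset\Lambda_M$ with $M\ge2$, then every minimizer of \eqref{eq:tv} satisfies $\nm{u-f}_2\ge c/(M\log M)$.
\end{itemize}
\end{theorem}

\begin{remark}
It was left open in \cite{Poon} whether the weaker stability proved there for uniform sampling is genuine. By (i), in the present model it is: when $N/m\to\infty$, the reconstructions converge to a constant. By (ii), the $m$ lowest frequencies give at best $m^{-1/2}$, up to a $\log$ factor, for every image with a corner.
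\end{remark}

\section{Explanation of the results}\label{sec:explain}
This section is informal and is not used in the proofs.

\subsection{The origin of the exponent}
Cut off a corner of $f$ at distance $r$ from its tip. This saves about $r$ in total variation, and changes each Fourier coefficient at frequencies of order $1/r$ by about $r^2$. Up to a $\log$ factor, there are $m$ samples at such frequencies. Restoring them by adding a trigonometric polynomial would cost $r\sqrt m$, far more than was saved.

It is much cheaper to move the edges. A sinusoidal displacement of amplitude $r^2$ along an edge can restore one sample. The sum of $m$ such displacements is a ripple of height $\sqrt m\,r^2$ and slope $\sqrt m\,r$. Length depends \emph{quadratically} on slope, so the ripple costs only $mr^2$. The net saving $r-mr^2$ is greatest for $r\approx1/m$. The ripple then has height $m^{-3/2}$, and displacing an edge by this amount produces an $L^2$ error of $m^{-3/4}$.

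\subsection{The price of a corner}
The rounded corner itself contributes only about $m^{-1}$ to the error, as \eqref{eq:local} confirms. In fact, in the setting of Theorem \ref{thm:lower} with $Q\ge29$, the bound \eqref{eq:local} shows that the discs of radius $m^{-29/Q}$ about the vertices carry a vanishing fraction of the error. For large $Q$ these discs are far larger than the scale $1/m$ of the rounding. The situation resembles the pollution effect of corners in finite element methods \cite{Wahlbin}. Here the error is transported by aliasing.

\section{Proofs}\label{sec:proofs}
We write $a\lesssim b$ for $a\le Cb$. Constants $c,C>0$ may depend on $f$, $A$ and $Q$, but not on $m$, $N$, $\lambda$ or $u$. We assume that $m$ is large in terms of $f,A,Q$. This is harmless in Theorem \ref{thm:upper}, since \eqref{eq:hyp} and the Poincar\'e inequality give $\nm{u-f}_2\lesssim1$. A quantity is \emph{negligible} if it is $O(m^{-B})$ for every $B$. The open $t$-neighbourhood of $\Gamma$ is $\Gamma_t$. Standard facts about $BV$ functions can be found in \cite{AFP}.

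For the upper bound, a null space property shows that blurred versions of both $\rD f$ and $|\rD f|$ are recovered. This forces $\rD u$ to lie close to $\Gamma$ and to point almost along its normal. The quantities which measure this are the height and tilt excess of geometric measure theory \cite{Allard}. Second moments about the support are used in a similar way in \cite{CFG,HW}. The lower bound has two steps. We first construct a feasible image whose total variation is smaller than that of $f$ by almost $1/m$. We then show that every feasible image with such a deficit is far from $f$.

We use two kernels. Call $\psi\in C_c^\infty(\R^2)$ a \emph{Gevrey bump} if $|\partial^\alpha\psi|\le C^{|\alpha|+1}(\alpha!)^2$ for all $\alpha$. Cutoff functions of this kind exist, their products with polynomials are again Gevrey bumps, and $|\hat\psi(\xi)|\lesssim e^{-c\sqrt{|\xi|}}$. Fix a real, even Gevrey bump $\psi_0$ supported in $B(0,1/2)$ with $\nm{\psi_0}_2=1$. Let $\Phi=\psi_0*\psi_0$, and let $\varphi_M$ be the periodization of $M^2\hat\psi_0(Mx)^2$. Then $\varphi_M$ is an even probability density, $\hat\varphi_M(k)=\Phi(k/M)$ vanishes outside $\Lambda_M$, and
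\begin{equation}\label{eq:phi}
\int|y|\,\varphi_M(y)\dd y\lesssim M^{-1},\qquad \int_{|y|\ge t}\varphi_M(y)\dd y\lesssim e^{-c\sqrt{Mt}} .
\end{equation}
Next, fix a smooth radial $\Theta:\R^2\to[0,1]$ which equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Define $\vartheta_L$ by $\hat\vartheta_L(k)=\Theta(k/L)$. By Poisson summation, $\nm{\nabla^j\vartheta_L}_1\lesssim L^j$ for $j=0,1,2$.

\subsection{The geometry of the edge set}
Write $\rD f=\nu\,|\rD f|$. Along each arc, $\nu$ is a unit normal field of bounded variation, and we take its right continuous version. Let $\Gamma'$ be $\Gamma$ without its vertices. Let $\kappa$ be the sum of the variation measures of $\nu$ along the arcs and of a unit mass at each vertex. This is a finite measure.

\begin{lemma}\label{lem:geom}
Let $t>0$.
\begin{itemize}
\item[(i)] We have $|\rD f|(B(x,t))\lesssim t$ for all $x$, and $\int_{\Gamma_t}|g|\lesssim t\,(\nm g_1+\nm{\nabla g}_1)$ for all smooth $g$. In particular, $|\Gamma_t|\lesssim t$.
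\item[(ii)] If $y,y'\in\Gamma'$ and $|y-y'|\le t$, then
$|\nu(y)-\nu(y')|+t^{-1}|(y'-y)\cdot\nu(y)|\lesssim\kappa(B(y,Ct))$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts are trivial when $t$ exceeds a constant, so let $t$ be small. The first bound in (i) holds because the arcs are Lipschitz graphs. In the frame of such a graph, its $t$-neighbourhood meets each vertical line within an interval of length $O(t)$. On a unit interval containing this one, $\sup|g|\le\int(|g|+|\nabla g|)$. Integrating over the lines proves (i).

If $y,y'$ lie on the same arc, then the part of the arc between them has length $O(t)$, and $\nu$ varies along it by at most $\kappa(B(y,Ct))$. Integrating the unit tangent along this part bounds the second term in (ii). If they lie on different arcs, then Definition \ref{def:image}(i) implies that there is a vertex within distance $O(t)$ of $y$. In that case $\kappa(B(y,Ct))\ge1$, while the left side is at most $3$.
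\end{proof}

The next lemma replaces the dual certificate which $f$ does not have.

\begin{lemma}\label{lem:calib}
For each integer $M\ge4$ there is a field $z_M:\T^2\to\R^2$ with spectrum in $\Lambda_M$ such that
$$
|z_M|\le1,\qquad \nm{\nabla^2z_M}_1\lesssim\log M,\qquad \int z_M\cdot\dd\rD f\ge\tv f-\frac CM .
$$
Furthermore, $\nm{\varphi_M*\rD f}_1\ge\tv f-C/M$.
\end{lemma}
\begin{proof}
We use a truncated Whitney extension of $\nu$; see \cite[Chapter VI]{Stein}. Start from the dyadic squares of side $1/4$, and keep subdividing every square whose side exceeds $1/M$ and whose closed concentric triple meets $\Gamma$. Let $\delta_S$ be the side of a final square $S$. Touching squares have sides within a factor of $2$, and each $S$ is within distance $O(\delta_S)$ of some point $y_S\in\Gamma'$. Take a smooth partition of unity $\omega_S\ge0$, with $\omega_S$ supported in the concentric dilate $\frac98S$ and $|\nabla^j\omega_S|\lesssim\delta_S^{-j}$ for $j\le2$. Put $z=\sum_S\omega_S\,\nu(y_S)$, so that $|z|\le1$.

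On $S$ we have $z-\nu(y_S)=\sum_{S'}\omega_{S'}(\nu(y_{S'})-\nu(y_S))$. By Lemma \ref{lem:geom}(ii), $\int_S|\nabla^2z|\lesssim\kappa(B(y_S,C\delta_S))$. These discs have bounded overlap for squares of one size, and there are $O(\log M)$ sizes. Hence $\nm{\nabla^2z}_1\lesssim\log M$.

Let $x\in\Gamma'$, $y\in\T^2$ and $t=1/M+|y|$. If $\omega_S(x+y)\ne0$, then $\delta_S\lesssim t$. Therefore $|z(x+y)-\nu(x)|\lesssim\kappa(B(x,Ct))$. By Fubini's theorem and Lemma \ref{lem:geom}(i),
$$
\tv f-\int z(x+y)\cdot\dd\rD f(x)\lesssim\int|\rD f|(B(x',Ct))\dd\kappa(x')\lesssim\frac1M+|y| .
$$
Integrating against $\varphi_M(y)$ shows that $z_M=\varphi_M*z$ has the required properties. The last claim follows from $\int z_M\cdot\dd\rD f=\int z\cdot(\varphi_M*\rD f)$.
\end{proof}

\begin{lemma}\label{lem:corner}
Suppose that $f$ has a corner at the origin. There is $c_0>0$ such that, for all small $r>0$, some $g_r$ supported in $B(0,Cr)$ satisfies
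$$
\nm{g_r}_1\lesssim r^2,\qquad\tv{g_r}\lesssim r,\qquad\tv{f+g_r}\le\tv f-c_0r .
$$
\end{lemma}
\begin{proof}
The arcs divide a small disc about the origin into at least two curvilinear sectors with positive openings, and $f$ takes different values on adjacent sectors. Consider a sector where $f$ is largest and one where it is smallest. Since the origin is a corner, one of them has opening $\theta<\pi$. After changing the sign of $f$ if necessary, it is the first.

Let $\alpha>0$ be the smaller of the jumps across its two sides, let $b$ be its unit bisector, and let $\Delta_r$ be the part of the sector where $x\cdot b<r$. The boundary of $\Delta_r$ consists of two pieces of $\Gamma$, of total length $(2+o(1))r/\cos(\theta/2)$, and a segment of length $(2+o(1))r\tan(\theta/2)$. Adding $g_r=-\alpha\mathbf 1_{\Delta_r}$ to $f$ reduces the jump by $\alpha$ on the former and creates a jump $\alpha$ on the latter. The result follows because $\sin(\theta/2)<1$.
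\end{proof}

\subsection{Recovery of the blurred gradient}\label{sec:blur}
Until the end of Section \ref{sec:lowerproof}, let
$$
M=\lfloor m/\log^9m\rfloor,\qquad \sigma=m^{-1}\log^{12}m,\qquad s=\lfloor c_A\,m/\log^5m\rfloor,
$$
where $c_A>0$ is small and depends only on $A$. Let $G$ be the grid $(2M+1)^{-1}\Z^2$ in $\T^2$.

We need one result from compressed sensing, which goes back to \cite{RV}; see \cite[Theorems 12.31 and 6.13]{FR}. Let $\mathrm U$ consist of $m'\ge Cs\log^4n$ rows drawn independently and uniformly from an $n\times n$ matrix with orthogonal rows and entries of modulus one. Then, with probability at least $1-n^{-\log^3n}$,
\begin{equation}\label{eq:nsp}
\nm{\rP_Sv}_1\le\theta_0\nm{\rP_S^\perp v}_1+C\sqrt{s/m'}\,\nm{\mathrm Uv}_2\qquad\text{for all }v\in\C^n\text{ and }|S|\le s .
\end{equation}
Here $\theta_0<1$ and $C$ are numerical constants.

\begin{lemma}\label{lem:nsp}
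For $m\ge m_0(A)$, the following holds with probability at least $1-1/m$. If $g$ is a complex trigonometric polynomial with spectrum in $\Lambda_M$, and $E$ is a measurable set containing at most $s$ points of each translate of $G$, then
$$
\int_E|g|\le\theta_0\int_{E^c}|g|+C\nm{\rP_\Omega\hat g}_2 .
$$
\end{lemma}
\begin{proof}
On $\Lambda_M$ we have $p(k)\ge C_N/|\Lambda_M|$. So each $k_l$ can be generated by a procedure which, with probability $C_N$, draws it uniformly from $\Lambda_M$. By the Chernoff bound, this happens for $m'\ge C_Nm/2$ samples, except with probability $e^{-C_Nm/8}$. Condition on which samples these are. Then \eqref{eq:nsp} holds, with the stated probability, for the corresponding rows of the discrete Fourier transform on $G$, with $n=|G|$. Apply it to $v=(g(x+y)/n)_{y\in G}$, whose transform at $k\in\Lambda_M$ is $\hat g(k)e_k(x)$, and to $S=\{y:x+y\in E\}$. Then integrate over $x\in\T^2$.
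\end{proof}

In the rest of Section \ref{sec:blur} and in Section \ref{sec:upperproof} we work on this event, which does not depend on $f$. We assume \eqref{eq:hyp} and write $h=u-f$. Call a function $W$ \emph{regular} if $\nm W_\infty\lesssim1$ and $|\hat W(k)|\lesssim e^{-c\sqrt{\sigma|k|}}$ for all $k$.

\begin{proposition}\label{prop:test}
For every regular $W$,
$$
\Big|\int W\dd\rD h\Big|+\Big|\int W\dd(|\rD u|-|\rD f|)\Big|\lesssim\sigma .
$$
\end{proposition}
\begin{proof}
Write $\varphi=\varphi_M$, identify $\R^2$ with $\C$, and let $g=\varphi*\rD h$ and $E=\Gamma_\sigma$. Each translate of $G$ has at most $|G|\,|\Gamma_{2\sigma}|\lesssim m/\log^6m$ points in $E$, which is fewer than $s$. Also $\nm{\rP_\Omega\hat g}_2\lesssim Mm^{-2}\le\sigma$. By Lemma \ref{lem:nsp},
$$
\int_E|g|\le\theta_0\int_{E^c}|g|+C\sigma .
$$
On the other hand, the triangle inequality gives
$$
\tv f+m^{-1}\ge\nm{\varphi*\rD u}_1\ge\nm{\varphi*\rD f}_1-2\int_{E^c}|\varphi*\rD f|-\int_E|g|+\int_{E^c}|g| .
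$$
Since $M\sigma\asymp\log^3m$, the integral of $|\varphi*\rD f|$ over $E^c$ is negligible by \eqref{eq:phi}. Lemma \ref{lem:calib} now yields $\int_{E^c}|g|\le\int_E|g|+C\sigma$. Combining the two inequalities, we obtain $\nm g_1\lesssim\sigma$.

Next,
$$
\varphi*(|\rD u|-|\rD f|)=\big(\varphi*|\rD u|-|\varphi*\rD u|\big)+\big(|\varphi*\rD u|-|\varphi*\rD f|\big)-\big(\varphi*|\rD f|-|\varphi*\rD f|\big).
$$
The middle bracket is at most $|g|$ in modulus. The other two are nonnegative, with integrals $\tv u-\nm{\varphi*\rD u}_1$ and $\tv f-\nm{\varphi*\rD f}_1$. Both are $O(\sigma)$, by \eqref{eq:hyp}, Lemma \ref{lem:calib} and the bound on $g$. Thus $\nm{\varphi*\mu}_1\lesssim\sigma$ for both $\mu=\rD h$ and $\mu=|\rD u|-|\rD f|$.

Choose $c'>0$ such that $\Phi\ge1/2$ on $B(0,3c')$, and let $\vartheta=\vartheta_{c'M}$. The function $\Theta(\xi/c')/\Phi(\xi)$ is smooth and compactly supported, so $\vartheta$ is the convolution of $\varphi$ with a kernel of bounded $L^1$ norm. Hence $\nm{\vartheta*\mu}_1\lesssim\sigma$. Moreover, $\nm{W-\vartheta*W}_\infty\le\sum_{|k|>c'M}|\hat W(k)|$ is negligible, and $|\mu|(\T^2)\lesssim1$. Writing $\int W\dd\mu=\int W\,(\vartheta*\mu)+\int(W-\vartheta*W)\dd\mu$ completes the proof.
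\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upperproof}
Let $\rho\ge0$ be an even Gevrey bump of integral one supported in $B(0,1/4)$. Put $\rho_\sigma=\sigma^{-2}\rho(\cdot/\sigma)$ and $h_\sigma=\rho_\sigma*h$. The convolution of $\rho_\sigma$ with any function bounded by $1$ is regular.

\medskip\noindent\textbf{Step I: away from the edges.}
Proposition \ref{prop:test} and duality give $\nm{\nabla h_\sigma}_1\lesssim\sigma$. Since $|\hat h(0)|\le m^{-2}$, the Sobolev--Poincar\'e inequality and Lemma \ref{lem:geom}(i) imply
\begin{equation}\label{eq:hsigma}
\nm{h_\sigma}_2\lesssim\sigma,\qquad\int_{\Gamma_{6\sigma}}|h_\sigma|\lesssim\sigma^2 .
\end{equation}
The regular function $\rho_\sigma*\mathbf 1_{\T^2\setminus\Gamma_{\sigma/2}}$ is nonnegative, vanishes on $\Gamma$ and equals $1$ outside $\Gamma_\sigma$. Hence
\begin{equation}\label{eq:far}
|\rD h|(\T^2\setminus\Gamma_\sigma)=|\rD u|(\T^2\setminus\Gamma_\sigma)\lesssim\sigma .
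\end{equation}
Cover $\T^2\setminus\Gamma_{2\sigma}$ by discs $B(y,\sigma/4)$ whose centres form a $\sigma/4$-separated subset of it. The Sobolev--Poincar\'e inequality on $B(y,\sigma/2)$ gives $\nm{h-h_\sigma}_{L^2(B(y,\sigma/4))}\lesssim|\rD h|(B(y,\sigma/2))$. The larger discs have bounded overlap and avoid $\Gamma_\sigma$. So \eqref{eq:hsigma} and \eqref{eq:far} give
\begin{equation}\label{eq:farL2}
\nm h_{L^2(\T^2\setminus\Gamma_{2\sigma})}\lesssim\sigma .
\end{equation}

\medskip\noindent\textbf{Step II: position and direction of the gradient.}
Let $X$ be a maximal $\sigma$-separated subset of $\Gamma'$, so that $|X|\lesssim1/\sigma$. At $q\in X$, use orthonormal coordinates $(t,n)$ centred at $q$, with $n=(x-q)\cdot\nu(q)$. The squares $S_q=\{|t|,|n|<4\sigma\}$ cover $\Gamma_{2\sigma}$, lie in $\Gamma_{6\sigma}$ and have bounded overlap. Let $\psi_q=\psi((\cdot-q)/\sigma)$, where $\psi$ is a Gevrey bump with $\mathbf 1_{B(0,6)}\le\psi\le\mathbf 1_{B(0,7)}$. For $v\in\{u,f\}$, write $\rD v=\nu_v|\rD v|$ and define
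$$
\cE_q(v)=\int\psi_q\Big(\frac{n^2}{\sigma^2}+1-\nu(q)\cdot\nu_v\Big)\dd|\rD v|,\qquad\cE_q=\cE_q(u)+\cE_q(f).
$$
By Lemma \ref{lem:geom}, $\cE_q(f)\lesssim\sigma\kappa(B(q,C\sigma))$, so $\sum_q\cE_q(f)\lesssim\sigma$. The function $\sum_q\psi_q(1+n^2/\sigma^2)$, the components of $\sum_q\psi_q\nu(q)$ and each $\psi_q$ are regular. Proposition \ref{prop:test} therefore gives
\begin{equation}\label{eq:excess}
\sum_{q\in X}\cE_q\lesssim\sigma,\qquad|\rD u|(S_q)+|\rD f|(S_q)\lesssim\sigma .
\end{equation}
The square of the $t$-component of $\nu_v$ is at most $2(1-\nu(q)\cdot\nu_v)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tilt}
|\rD_th|(S_q)+\frac1\sigma\int_{S_q}|n|\dd|\rD h|\lesssim\sqrt{\sigma\cE_q}.
\end{equation}

\medskip\noindent\textbf{Step III: the $L^1$ error near the edges.}
Let $S_q^\pm=S_q\cap\{\pm n>2\sigma\}$ and $\beta_q=\sigma^{-1}\int_{S_q^+\cup S_q^-}|h|$. Since $|\rD h|(S_q^\pm)\le\cE_q$, the function $h$ is within $O(\sigma\cE_q)$ of a constant in $L^1(S_q^\pm)$. On the part of $S_q^\pm$ at distance more than $\sigma/4$ from its boundary, $h_\sigma$ is equally close to the same constant. It follows that $\sigma\beta_q\lesssim\sigma\cE_q+\int_{S_q}|h_\sigma|$. By \eqref{eq:hsigma} and \eqref{eq:excess},
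\begin{equation}\label{eq:beta}
\sum_{q\in X}\beta_q\lesssim\sigma .
\end{equation}
For almost all $(t,n)\in S_q$ with $0<n<2\sigma$,
$$
|h(t,n)|\le\frac1{2\sigma}\int_{2\sigma}^{4\sigma}|h(t,n')|\dd n'+|\rD_nh(t,\cdot)|\big((n,4\sigma)\big),
$$
and similarly for negative $n$. Integrating, as in \cite[Lemma 5]{HW}, we find for $0\le w<2\sigma$ that
\begin{equation}\label{eq:hardy}
\int_{S_q\cap\{|n|>w\}}|h|\le2\sigma\beta_q+\int_{S_q\cap\{|n|>w\}}|n|\dd|\rD h| .
\end{equation}
With $w=0$ and \eqref{eq:tilt}, this gives $\sigma^{-1}\nm h_{L^1(S_q)}\lesssim\beta_q+\sqrt{\sigma\cE_q}\lesssim\sigma$. For $0<w<\sigma$, use $|n|\le n^2/w$ in \eqref{eq:hardy} to obtain a bound which will be needed for Theorem \ref{thm:lower}:
\begin{equation}\label{eq:thin}
\sum_{q\in X}\int_{S_q\cap\{|n|>w\}}|h|\lesssim\sigma^2+\frac{\sigma^3}w\lesssim\frac{\sigma^3}w .
\end{equation}

\medskip\noindent\textbf{Step IV: the $L^2$ error near the edges.}
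We use Gagliardo's inequality in the form
$$
\nm h_{L^2(S_q)}^2\le\Big(|\rD_th|(S_q)+\frac{\nm h_{L^1(S_q)}}{8\sigma}\Big)\Big(|\rD_nh|(S_q)+\frac{\nm h_{L^1(S_q)}}{8\sigma}\Big).
$$
It follows by bounding $|h(t,n)|$ once along each coordinate line, multiplying the two bounds and integrating. The first factor is $O(\beta_q+\sqrt{\sigma\cE_q})$ and the second is $O(\sigma)$. So, for any $X'\subset X$, \eqref{eq:excess}, \eqref{eq:beta} and the Cauchy--Schwarz inequality give
$$
\sum_{q\in X'}\nm h^2_{L^2(S_q)}\lesssim\sigma^2\big(1+|X'|^{1/2}\big).
$$
Taking $X'=X$ and adding \eqref{eq:farL2} gives $\nm h_2^2\lesssim\sigma^{3/2}$, which is \eqref{eq:upper}. A disc of radius $R$ meets $O(1+R/\sigma)$ of the squares, so the error on it is $O(\sigma+\sigma^{3/4}R^{1/4})$. This gives \eqref{eq:local}.\qed

\subsection{The minimizer loses total variation}\label{sec:deficit}

\begin{proposition}\label{prop:deficit}
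In the setting of Theorem \ref{thm:lower}, let $\gamma=2/Q$ and $L=m^{1+\gamma}$. With probability $1-O(m^{-3\gamma/4})$, the minimum value in \eqref{eq:tv} is at most $\tv f-c/L$.
\end{proposition}

For real $g\in L^1(\T^2)$, let $[g]$ be the least total variation of a real function whose Fourier coefficients agree with those of $g$ on $\Omega$. This is a seminorm, and $[f]$ is the minimum value in \eqref{eq:tv}. Comparing with $g$ itself and with a trigonometric polynomial, we have
\begin{equation}\label{eq:semi}
[g]\le\tv g,\qquad[g]\le4\pi\sum_{l=1}^m|k_l|\,|\hat g(k_l)| .
\end{equation}
Since $N\le m^A$, it follows that $[g]$ is negligible whenever $\max_l|\hat g(k_l)|$ is.

Translate $f$ so that the corner is at the origin, and let $g_r$ be as in Lemma \ref{lem:corner}, with $r=c_1/L$. We have $\tv{\vartheta_L*g_r}\lesssim Lr^2$, and we fix $c_1$ so small that
\begin{equation}\label{eq:lowpart}
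\tv{\vartheta_L*g_r}\le c_0r/2 .
\end{equation}
So the low frequencies of the cut can be repaired at half the saving. It remains to cancel, on $\Omega$, the coefficients $d(k)=(1-\Theta(k/L))\hat g_r(k)$. They vanish for $|k|\le L$. By Lemma \ref{lem:corner}, for either coordinate vector $\ve$,
\begin{equation}\label{eq:d}
|d(k)|\lesssim r^2,\qquad|k|\,|d(k)|\lesssim r,\qquad|d(k+\ve)-d(k)|\lesssim r^2/L .
\end{equation}

\subsubsection*{Ripples on a straight edge}
The Fourier coefficients of an image depend nonlinearly on the position of its edges. We avoid this difficulty by blurring the edge very slightly and placing the ripple inside the blur.

On the $i$-th segment, choose a point $x_i$, a unit tangent $\tau_i$ and a unit normal $\nu_i$, and write $x=x_i+t\tau_i+n\nu_i$. We can do this so that, for some $t_0>0$, each square $R_i=\{|t|,|n|<2t_0\}$ is at positive distance from the origin, and $f=\mathrm{const}+\alpha_iH(n)$ on $R_i$. Here $\alpha_i>0$ and $H=\mathbf 1_{(0,\infty)}$. Let $H_w$ be the continuous function which is affine on $[-w,w]$ and equals $H$ elsewhere, and let $T_w(n)=w^{-1}(1-|n|/w)_+$. Then
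$$
\hat T_w(\xi)=\Big(\frac{\sin\pi w\xi}{\pi w\xi}\Big)^2\ge\frac12\qquad\text{for }|w\xi|\le\frac14 .
$$
Fix $\chi\in C_c^\infty(-2t_0,2t_0)$ with $0\le\chi\le1$ and $\chi=1$ on $[-t_0,t_0]$. Define $b_{i,w}=\alpha_i\chi(t)(H_w(n)-H(n))$ on $R_i$, extended by zero.

\begin{lemma}\label{lem:ripple}
Let $0<w<t_0$, and let $a\in C_c^\infty(-t_0,t_0)$ be real with $\nm a_\infty\le\alpha_iw/4$. If $F\in BV(\T^2)$ equals $f$ on $R_i$, then
$$
\tv{F+b_{i,w}+a(t)T_w(n)}\le\tv F+Cw+C\nm{a'}_2^2 .
$$
Furthermore, $\tv{\vartheta_L*b_{i,w}}\lesssim L^2w^2$ and $|\hat b_{i,w}(k)|\lesssim|\hat\chi(k\cdot\tau_i)|$.
\end{lemma}
\begin{proof}
Call the perturbed function $v$. It differs from $F$ only on a compact subset of $R_i$. For $t_0\le|t|<2t_0$, it is nondecreasing in $n$ with total increase $\alpha_i$, and its variation in the $t$-direction over this region is at most $\alpha_i\nm{\chi'}_1\nm{H_w-H}_1\lesssim w$. For $|t|<t_0$, it is Lipschitz and its gradient vanishes unless $|n|<w$. There, $\partial_nv\ge\alpha_i/(2w)-\nm a_\infty/w^2\ge\alpha_i/(4w)$ and $|\partial_tv|\le|a'(t)|/w$. Hence
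$$
|\nabla v|\le\partial_nv+\frac{(\partial_tv)^2}{2\partial_nv}\le\partial_nv+\frac{2a'(t)^2}{\alpha_iw}.
$$
Since $\int\partial_nv\dd n=\alpha_i$, integration proves the first claim. As $H_w-H$ is odd, $b_{i,w}$ is the $n$-derivative of a function supported in $R_i$ whose $L^1$ norm is $O(w^2)$. Together with $\nm{\nabla^2\vartheta_L}_1\lesssim L^2$, this proves the second claim. The third follows from the product form of $b_{i,w}$.
\end{proof}

\subsubsection*{Assigning each sample to an edge}
The $i$-th edge cannot distinguish frequencies with nearly equal values of $|k\cdot\tau_i|$. We therefore assign each high frequency sample to an edge on which it is isolated from all other samples. Isolation under one of several projections is a familiar device in sparse Fourier algorithms; see for example \cite{Ghazi}.

Extend $p$ by zero outside $\Lambda_N$. It is even and $p(k)\lesssim(1+|k|)^{-2}$. For $R\ge2$ and any strip $\Sigma$ of width $2K\ge2$, summation over dyadic annuli gives
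\begin{equation}\label{eq:pprop}
p(\Sigma\cap\{|k|\ge R\})\lesssim\frac KR,\qquad\sum_{|k|\ge R}|p(k+\ve)-p(k)|\lesssim\frac1R .
\end{equation}
(The boundary of $\Lambda_N$ contributes $O(1/N)$ to the second sum, and only if $R\lesssim N$.)

From now on, $K=m^{\gamma/4}$ and $\Sigma_i=\{k\in\Z^2:|k\cdot\tau_i|\le K\}$. Since the $\tau_i$ are pairwise nonparallel, there is $c_2>0$ such that
$$
\cD(k)=\{i:|k\cdot\tau_i|\ge c_2|k|\}
$$
has at least $Q-1$ elements for every $k$. If $|k|>L$ and $i\in\cD(k)$, then the strips $k+\Sigma_i$ and $-k+\Sigma_i$ are disjoint and lie outside $B(0,c_2L/2)$. Two such strips in different directions share $O(K^2)$ lattice points. Thus, for $|k|>L$, distinct $i,i'\in\cD(k)$ and any signs,
\begin{equation}\label{eq:strips}
p(\pm k+\Sigma_i)\lesssim K/L,\qquad p\big((\pm k+\Sigma_i)\cap(\pm k+\Sigma_{i'})\big)\lesssim K^2/L^2 .
\end{equation}
Say that the index $l$ is \emph{$i$-isolated} if $\big||k_l\cdot\tau_i|-|k_{l'}\cdot\tau_i|\big|>K$ for all $l'\ne l$. Equivalently, no other sample lies in $\pm k_l+\Sigma_i$. If $|k_l|>L$, we \emph{assign} $l$ to the least $i\in\cD(k_l)$ for which it is $i$-isolated, provided that there is one.

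\begin{lemma}\label{lem:assign}
With probability $1-O(m^{-3\gamma/4})$, every $l$ with $|k_l|>L$ is assigned, and satisfies $|k_l\cdot\tau_i|>K$ for all $i$.
\end{lemma}
\begin{proof}
Note that $mK/L=m^{-3\gamma/4}$. By \eqref{eq:pprop}, the second assertion fails with probability $O(mK/L)$. For the first, condition on $k_l$ with $|k_l|>L$, and say that $l'$ blocks $i\in\cD(k_l)$ if $k_{l'}\in\pm k_l+\Sigma_i$. If $l$ is not assigned, then either some index blocks two directions, or $Q-1$ different indices each block one. By \eqref{eq:strips} and a union bound, the probability that this happens for some $l$ is at most
$$
Cm^2K^2/L^2+m\,(CmK/L)^{Q-1}.
$$
This is $O(m^{-3\gamma/4})$, because $\frac34\gamma(Q-2)\ge1$.
\end{proof}

A blur of width $w$ can only carry frequencies up to about $1/w$, so we use several widths. Let $w_j=2^{-j}L^{-3/2}/\log m$, and define the bands
$$
B_0=\{L<|k|\le1/(4w_0)\},\qquad B_j=\{1/(8w_j)<|k|\le1/(4w_j)\},\quad1\le j<J .
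$$
Choose $1\le J\lesssim\log m$ so that they cover $\Lambda_N\cap\{|k|>L\}$. Let $\cI_{ij}$ be the set of indices $l$ assigned to $i$ with $k_l\in B_j$, and put
$$
Y_{ij}(x)=\sum_{l\in\cI_{ij}}\frac{d(k_l)}{\hat T_{w_j}(k_l\cdot\nu_i)}\,e_{k_l}(x).
$$
These sums will be the ripples, and they must fit inside the blur. For $j\ge1$, \eqref{eq:d} gives at once
\begin{equation}\label{eq:highbands}
\nm{Y_{ij}}_\infty\lesssim mr\,w_j\lesssim m^{-\gamma}w_j .
\end{equation}
For $j=0$ we need square root cancellation, although the assignment makes the terms dependent.

\begin{lemma}\label{lem:flat}
With probability at least $1-1/m$,$$
\max_i\sup_{|t|\le t_0}|Y_{i0}(x_i+t\tau_i)|\lesssim r^2\sqrt{m\log m}\lesssim m^{-\gamma/3}w_0 .
$$
\end{lemma}
\begin{proof}
The second inequality follows from $r\asymp1/L$ and $m=m^{-\gamma}L$. For the first, fix $i$ and $x=x_i+t\tau_i$. Write $Y=Y_{i0}(x)$, and let $\tilde d(k)=d(k)/\hat T_{w_0}(k\cdot\nu_i)$ on $B_0$ and $\tilde d=0$ elsewhere. Then $|\tilde d|\lesssim r^2$.

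\medskip\noindent\textbf{Step I: concentration.}
Change the value of one sample $k_{l'}$, and fix a direction $i'$. An index $l\ne l'$ can gain or lose $i'$-isolation only if it is $i'$-isolated when $l'$ is disregarded, and $|k_l\cdot\tau_{i'}|$ is within $K$ of the old or the new value of $|k_{l'}\cdot\tau_{i'}|$. The numbers $|k_l\cdot\tau_{i'}|$ for such $l$ are more than $K$ apart, so there are at most four of them. Hence at most $4Q+1$ terms of $Y$ change, and $Y$ changes by $O(r^2)$.

McDiarmid's inequality \cite{McD} states that a real function of $m$ independent variables, which changes by at most $b$ when one variable is changed, deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(mb^2))$. Applying it to the real and imaginary parts gives $|Y-\E Y|\lesssim r^2\sqrt{m\log m}$ with probability at least $1-m^{-10}$.

\medskip\noindent\textbf{Step II: the mean.}
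Let $\varpi(k)$ be the probability that the index $1$ is assigned to $i$ when $k_1$ is set equal to $k$. Then $\E Y=m\sum_kp(k)\varpi(k)\tilde d(k)e_k(x)$. Since $x$ is bounded away from the origin, there is a coordinate vector $\ve$ with $|1-e^{2\pi\ri\ve\cdot x}|\gtrsim1$. Write $\delta F(k)=F(k+\ve)-F(k)$. Summation by parts and \eqref{eq:pprop} give
\begin{equation}\label{eq:parts}
|\E Y|\lesssim m\sum_k|\delta(p\varpi\tilde d)(k)|\lesssim\frac{mr^2}L+m\sum_{|k|\ge L-1}p(k)\,|\delta(\varpi\tilde d)(k)| .
\end{equation}
Call $k$ exceptional if $\cD(k)\ne\cD(k+\ve)$, or if exactly one of $k$ and $k+\ve$ lies in $B_0$. Such $k$ are within distance $1$ of one of $2Q$ lines or of the two circles bounding $B_0$. So those with $|k|\ge L-1$ have total probability $O(1/L)$, and contribute $O(r^2/L)$ to the last sum.

Now let $k\in B_0$ be nonexceptional. By \eqref{eq:d} and $w_0\le1/L$, we have $|\delta\tilde d(k)|\lesssim r^2/L$. For $I\subset\cD(k)$, put $U_I=\bigcup_{i'\in I}\Sigma_{i'}$ and $P_I(k)=p\big((k+U_I)\cup(-k+U_I)\big)$. The probability of being isolated in all the directions in $I$ is $(1-P_I(k))^{m-1}$. By inclusion--exclusion, $\varpi(k)$ is a signed sum of at most $2^Q$ such terms, and $\varpi(k+\ve)$ is the same signed sum evaluated at $k+\ve$. By symmetry and \eqref{eq:strips}, $P_I(k)=2p(k+U_I)+O(K^2/L^2)$, and likewise at $k+\ve$. Therefore
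$$
|\delta\varpi(k)|\lesssim\frac{mK^2}{L^2}+m\sum_{i'\in\cD(k)}\ \sum_{k'\in k+\Sigma_{i'}}|\delta p(k')| .
$$
Multiply by $p(k)$, sum over $k$ and exchange the order of summation. Only $|k'|\ge c_2L/2$ occurs, and for fixed $k'$ and $i'$ the variable $k$ lies in $(k'+\Sigma_{i'})\cap\{|k|>L\}$. Using both parts of \eqref{eq:pprop}, we get
$$
\sum_{\substack{k\in B_0\\ \text{nonexceptional}}}p(k)|\delta\varpi(k)|\lesssim\frac{mK^2}{L^2}+\frac{mK}{L^2}\lesssim\frac1L .
$$
Substituting into \eqref{eq:parts} yields $|\E Y|\lesssim mr^2/L\le r^2$.

Finally, $Y_{i0}$ has Lipschitz constant $O(mr^2/w_0)=O(m^3r^2)$. A union bound over $O(m^3)$ equally spaced points on each segment finishes the proof.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:deficit}}
We work on the events of Lemmas \ref{lem:assign} and \ref{lem:flat}. Fix a real $\chi_0\in C_c^\infty(-t_0,t_0)$ of integral one. In the coordinates of $R_i$, define
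$$
a_{ij}(t)=-2\chi_0(t)\operatorname{Re}Y_{ij}(x_i+t\tau_i),\qquad v_{ij}=a_{ij}(t)\,T_{w_j}(n).
$$
Our competitor is
$$
v=\frac1{QJ}\sum_{i=1}^Q\sum_{j=0}^{J-1}\big(f+g_r+b_{i,w_j}+QJ\,v_{ij}\big).
$$

We first bound its total variation. By \eqref{eq:highbands} and Lemma \ref{lem:flat}, $QJ\nm{a_{ij}}_\infty\le\alpha_iw_j/4$. The frequencies $\pm k_l\cdot\tau_i$ with $l\in\cI_{ij}$ are $K$-separated. For $1$-separated frequencies $\xi_l$ one has the standard bound $\int_{-t_0}^{t_0}|\sum_lc_le^{2\pi\ri\xi_lt}|^2\dd t\lesssim\sum_l|c_l|^2$. So, by \eqref{eq:d},
$$
\nm{a_{ij}'}_2^2\lesssim\sum_{l\in\cI_{ij}}|k_l|^2|d(k_l)|^2\lesssim mr^2 .
$$
By convexity, Lemma \ref{lem:ripple} with $F=f+g_r$, and Lemma \ref{lem:corner},
\begin{equation}\label{eq:tvv}
\tv v\le\tv f-c_0r+Cw_0+CJ^2mr^2=\tv f-c_0r+o(r).
\end{equation}

Next we bound $[v-f]$, using the decomposition
$$
v-f=\vartheta_L*g_r+\frac1{QJ}\sum_{i,j}b_{i,w_j}+\Big(g_r-\vartheta_L*g_r+\sum_{i,j}v_{ij}\Big).
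$$
The first term contributes at most $c_0r/2$, by \eqref{eq:lowpart}.

For the second, the Fourier coefficients of $b_{i,w_j}-\vartheta_L*b_{i,w_j}$ vanish for $|k|\le L$. At the other samples they are negligible, because $|k_l\cdot\tau_i|>K$ and $\hat\chi$ decays rapidly. Hence Lemma \ref{lem:ripple} and \eqref{eq:semi} give $[b_{i,w_j}]\lesssim L^2w_0^2=o(r)$.

For the third term, note that
$$
\hat v_{ij}(k)=\overline{e_k(x_i)}\ \hat T_{w_j}(k\cdot\nu_i)\ \hat a_{ij}(k\cdot\tau_i).
$$
Take $k=k_{l'}$ and expand $a_{ij}$. An index $l\in\cI_{ij}$ produces two terms, which are bounded multiples of $\hat\chi_0((k_{l'}\mp k_l)\cdot\tau_i)$. If $l\ne l'$, both are negligible because $l$ is $i$-isolated. If $l=l'$, the first equals $-d(k_l)$, and the second is negligible because $|k_l\cdot\tau_i|>K$. Each $l'$ with $|k_{l'}|>L$ belongs to exactly one $\cI_{ij}$, and $d$ vanishes at the remaining samples. So the third term has negligible Fourier coefficients at all samples.

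Thus $[v-f]\le c_0r/2+o(r)$. With \eqref{eq:tvv}, we conclude that
$$
[f]\le\tv v+[v-f]\le\tv f-c_0r/4 .\eqno\square
$$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}
Let $\gamma$ and $L$ be as in Proposition \ref{prop:deficit}, and write $\varepsilon=c/L$ for the deficit obtained there. We work on the events of that proposition and of Lemma \ref{lem:nsp}. Let $u$ be any minimizer and let $h=u-f$. The estimates of Section \ref{sec:upperproof} then apply.

\medskip\noindent\textbf{Step I: the error correlates with a small field.}
Let $z=z_{M'}$ be given by Lemma \ref{lem:calib}, where $M'\asymp L$ is so large that $\int z\cdot\dd\rD f\ge\tv f-\varepsilon/2$. Note that $M'\le N$ and that $z$ is not random. As $|z|\le1$,
$$
\int z\cdot\dd\rD h\le\tv u-\tv f+\varepsilon/2\le-\varepsilon/2 .
$$
In the manner of Maurey's empirical method, approximate $z$ by
$$
\tilde z=\frac1m\sum_{l=1}^m\frac{\operatorname{Re}(\hat z(k_l)e_{k_l})}{p(k_l)},\qquad\text{and put }\zeta=\tilde z-z .
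$$
Since $h$ is real and $\hat h$ vanishes on $\Omega$, we have $\int\tilde z\cdot\dd\rD h=0$. Therefore
\begin{equation}\label{eq:corr}
\int\zeta\cdot\dd\rD h\ge\varepsilon/2 .
\end{equation}
We have $\E\tilde z=z$. Lemma \ref{lem:calib} gives $|\hat z(k)|\lesssim(1+|k|)^{-2}\log m$, so $|\hat z(k)|/p(k)\lesssim\log^2m$ on $\Lambda_N$. The spectrum of $\zeta$ lies in $\Lambda_{M'}$. By Bernstein's inequality for trigonometric polynomials, $\nm{\nabla\zeta}_\infty\lesssim L\nm\zeta_\infty$, and so $\nm\zeta_\infty$ is at most twice the maximum of $|\zeta|$ on a fixed grid of $O(L^2)$ points. Hoeffding's inequality and a union bound give, with probability at least $1-1/m$,
\begin{equation}\label{eq:zeta}
\nm\zeta_\infty\lesssim m^{-1/2}\log^3m .
\end{equation}
All three events hold with probability $1-O(m^{-3/(2Q)})\ge1-m^{-1/Q}$.

\medskip\noindent\textbf{Step II: a lower bound in $L^1$.}
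Take a smooth $\omega$ with $\mathbf 1_{\Gamma_\sigma}\le\omega\le\mathbf 1_{\Gamma_{2\sigma}}$ and $|\nabla\omega|\lesssim1/\sigma\le L$. By \eqref{eq:far} and \eqref{eq:zeta},
$$
\Big|\int(1-\omega)\zeta\cdot\dd\rD h\Big|\lesssim\sigma\nm\zeta_\infty=o(\varepsilon).
$$
So \eqref{eq:corr} implies
$$
\frac\varepsilon4\le-\int h\operatorname{div}(\omega\zeta)\lesssim L\nm\zeta_\infty\nm h_{L^1(\Gamma_{2\sigma})} .
$$
That is,
$$
\nm h_{L^1(\Gamma_{2\sigma})}\ge\eta:=c\,m^{-3/2-2\gamma}\log^{-3}m .
$$

\medskip\noindent\textbf{Step III: a lower bound in $L^2$.}
Let $w=C'\sigma^3/\eta$. Since $\gamma\le1/5$, we have $w<\sigma$. If the constant $C'$ is large enough, then the left side of \eqref{eq:thin} is at most $\eta/2$. The squares $S_q$ cover $\Gamma_{2\sigma}$, so the set
$$
Z=\bigcup_{q\in X}\big(S_q\cap\{|n|\le w\}\big)
$$
satisfies $\int_Z|h|\ge\eta/2$. Its measure is $O(|X|\sigma w)=O(w)$. By the Cauchy--Schwarz inequality,
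$$
\nm h_2\gtrsim\frac\eta{\sqrt w}\gtrsim\Big(\frac\eta\sigma\Big)^{3/2}\gtrsim m^{-3/4-6/Q}\log^{-23}m .
$$
For large $m$, this exceeds $m^{-3/4-7/Q}$.\qed

\subsection{Proof of Theorem \ref{thm:other}}
(i) For a coordinate vector $\ve$ and $k\in\Lambda_N$, we have $|e^{\pi\ri k\cdot\ve/N}-1|\ge2|k\cdot\ve|/N$. By Parseval's identity,
$$
\sum_{k\in\Lambda_N}|k|^2|\hat f(k)|^2\lesssim N^2\sum_\ve\nm{f(\cdot+\ve/(2N))-f}_2^2\lesssim N\nm f_\infty\tv f .
$$
The trigonometric polynomial $g$ whose coefficients are $\hat f(k)$ on $\Omega\cup(-\Omega)$ and zero elsewhere is feasible. It satisfies
$$
\E\tv g^2\le\E\nm{\nabla g}_2^2\lesssim\frac m{N^2}\sum_{k\in\Lambda_N}|k|^2|\hat f(k)|^2\lesssim\frac mN .
$$
Since $\nm{u-\hat f(0)}_2\lesssim\tv u\le\tv g$, the claim follows from Markov's inequality.

(ii) Let $L=2M$ and $r=c_1/L$, with $c_1$ so small that Lemma \ref{lem:corner} and \eqref{eq:lowpart} apply. The image $f+g_r-\vartheta_L*g_r$ is feasible, so $\tv u\le\tv f-c_0r/2$. Let $z=z_{M'}$ be given by Lemma \ref{lem:calib}, where $M'$ is a large constant multiple of $M$. Then, by the Sobolev inequality,
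$$
\frac{c_0r}4\le-\int z\cdot\dd\rD(u-f)\le\nm{u-f}_2\nm{\operatorname{div}z}_2\lesssim\nm{u-f}_2\nm{\nabla^2z}_1\lesssim\nm{u-f}_2\log M .\eqno\square
$$

\section{Concluding remarks}
We have shown that, with the standard variable density pattern and a bandwidth $N=m^a$ with $a>1$, the convergence exponent of total variation minimization on piecewise constant images is $3/4$. The method thus gains a power of $m$ from the geometry of edges, which gradient sparsity does not detect. It also falls short of the curvelet rate by a power of $m$, because the rounding of a corner is aliased onto distant edges.

Two cases are not settled here. First, our lower bound uses straight edges to carry the ripple. We expect one curved edge to serve equally well, but we have not proved this. Second, Theorems \ref{thm:lower} and \ref{thm:other}(ii) exclude a better exponent for $N=m^a$ when $a>1$ and when $a\le3/4$. They do not cover $3/4<a\le1$. A better exponent in that range would mean that withholding the highest frequencies improves the reconstruction.

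\end{document}
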